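# Heisenberg-limited learning of bosonic Hamiltonians with engineered dissipation of constant strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Engineered dissipation makes it possible to learn bosonic Hamiltonians of any bounded degree $d$ at the Heisenberg limit. For $m$ modes and precision $\epsilon$, the protocol of Möbus, Bluhm, Gefen, Tong, Werner and Rouzé uses dissipation of strength $O(m^2\epsilon^{-1}\log^{2d+1/2}(1/\epsilon))$. We show that strength $O(1)$, independent of both $m$ and $\epsilon$, suffices if each mode is damped through its own chain of $\mathrm{polylog}(1/\epsilon)$ buffer modes. The total evolution time stays $O(\epsilon^{-1}\log(m/\delta))$ for failure probability $\delta$. The proof rests on an adiabatic theorem for unbounded interactions that is uniform in the volume and holds for times exponential in the depth of this filter. For the original dissipation, without buffer modes, we lower the strength to $O(\epsilon^{-1}\log^d(1/\epsilon))$. This answers the question of whether its dependence on $m$ can be removed.

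## 1 Introduction

In Hamiltonian learning, one estimates the coefficients of an unknown Hamiltonian by observing its dynamics. A protocol is Heisenberg-limited if precision $\epsilon$ costs total evolution time of order $1/\epsilon$. Reaching this limit generally requires control of the system while it evolves [8], so the strength of that control is a second resource to minimize.

Heisenberg-limited protocols are known for spin systems [2] and Bose–Hubbard models [3]. Möbus et al. [1] treated all low-intersection bosonic Hamiltonians of bounded degree, using strong single-mode dissipation to confine the dynamics to a finite-dimensional subspace. Their strength grows as $m^2/\epsilon$ up to logarithms, and they asked whether it can be made independent of $m$.

Several later works bear on this question. Huang, Zhang and Luo [4] replace dissipation by rapidly interleaved random unitaries. Lemm and Möbus [5] prove a volume-independent local adiabatic error $O(\gamma^{-1+\eta})$ at strength $\gamma$, for quartic interactions and four-photon cat dissipation. For qubits, static fields of precision-independent strength suffice in systems of constant size [6], and prethermalization gives size-independent fields for geometrically local Hamiltonians [7]. One can also cancel a current estimate of the Hamiltonian by many-body control during the evolution [8, 16].

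Here we obtain a strength independent of size and precision simultaneously. The control is static and on-site, the interactions are unbounded, and the interaction graph is any graph of bounded degree. A filter removes excitations while leaving the *interacting* vacuum almost undisturbed. An ancilla can then measure energy differences between interacting vacua for a very long time. These energies are nonlinear in the unknown coefficients, and we invert them iteratively.

Suppressing dephasing with a chain of filter modes is the idea of colored dissipation, developed for a single bosonic qubit by Putterman et al. [9]. We construct the interacting vacuum by the Kirkwood–Thomas method [10, 11]. Our use of an integrable one-particle propagator is in the spirit of Botvich and Malyshev [12]. The protocol uses the coloring of [2], the coherent-state interpolation of [1], and the precision doubling of [13, 8]. Inversion of exact finite-field frequencies appears in [6]. The new analytic step is a linear integral inequality that controls relaxation to the interacting vacuum uniformly in the volume.

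## 2 Main results

**Setting.** Mode $i$ has annihilation operator $b_i$ and number operator $N_i$. We write $D(\alpha)$ for displacements and $\mathcal L[L]=L\cdot L^\dagger-\frac12\{L^\dagger L,\cdot\}$.

**Definition 2.1.** Let $Z_1,\dots,Z_M\subseteq[m]$ be known nonempty sets, each containing at most $\mathfrak k$ modes and meeting at most $\mathfrak d$ of the others. Let $O_\mu$ run over the distinct nonconstant normal-ordered monomials of degree at most $d$ supported in some $Z_a$, and put
$$H_\theta=\sum_\mu\theta_\mu O_\mu .$$
We call $\theta$ *Hermitian* if adjoint monomials have conjugate coefficients. A *low-intersection bosonic Hamiltonian* is an $H_\theta$ with $\theta$ Hermitian and $\|\theta\|_\infty\le1$.

This is the class of [1] with repeated monomials merged, since only the sum of their coefficients is identifiable. Merging changes the coefficient bound by a constant, which a rescaling of time absorbs.

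To *learn* $H_\theta$ is to output $\hat\theta$ such that $\|\hat\theta-\theta\|_\infty\le\epsilon$ with probability at least $1-\delta$, where $\epsilon,\delta\le1/2$. Unless stated otherwise, constants $c,C,\gamma_0$ and those in $O(\cdot)$ depend only on $d,\mathfrak k,\mathfrak d$. Throughout, $r=\lfloor d/2\rfloor+1$.

**Filtered dissipation.** For an integer $\ell\ge1$, the depth of the filter, set
$$\kappa=c_0\ell^{-3},\qquad R=\lceil12\kappa^{-1}\log(1/\kappa)\rceil,\qquad \kappa_j=\kappa\min(1,2^{j-\ell}),\qquad w_k=2^{rk}.$$
Attach a chain of $R$ buffer modes to each mode $i$. The mode has position $j=0$, its buffers have positions $1,\dots,R$, and together they form *site* $i$.

Let $\sigma_{ijk}$ act at position $j$ of site $i$. It maps $|n\rangle$ to $|n-2^k\rangle$ if the $k$th binary digit of $n$ is one, and to zero otherwise. Put $n_{ijk}=\sigma_{ijk}^\dagger\sigma_{ijk}$ and $c_{ijk}=\sigma_{ijk}\prod_{l>j}(1-2n_{ilk})$. Define
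$$h_i=\sum_{k\ge0}w_k\Big(\sum_{j=0}^Rn_{ijk}+g\sum_{j=0}^{R-1}(\sigma^\dagger_{i,j+1,k}\sigma_{ijk}+\mathrm{h.c.})\Big),\qquad
\mathcal R_i=-i[h_i,\cdot]+\sum_{j,k}2g\kappa_jw_k\,\mathcal L[c_{ijk}].$$
The constants $c_0,g\in(0,1)$ are fixed in Lemmas A.1 and A.3. The system evolves by
$$\frac{d\rho}{dt}=-i[H_\theta,\rho]+\gamma\sum_iU_i\,\mathcal R_i(U_i^\dagger\rho U_i)\,U_i^\dagger. \tag{1}$$
Here $U_i$ displaces mode $i$ by an amplitude of modulus at most one, possibly conditioned on an ancilla qubit belonging to that site.

No large factor is hidden in this normalization. On each mode $\sum_kw_kn_k\le N^r$, so all energies, couplings and loss rates are at most of order $\gamma N^r$, uniformly in $\ell$. For comparison, the loss rates in [1] grow as $\gamma N^{\lceil d/2\rceil}$.

**Heisenberg-limited learning at constant strength.**

**Theorem 2.2.** *There is a constant $\gamma=\gamma(d,\mathfrak k,\mathfrak d)$ such that every low-intersection bosonic Hamiltonian can be learned from the evolution (1), with $R=O(\log^4(1/\epsilon))$, using*
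$$O\big(\epsilon^{-1}\log(m/\delta)\big)\quad\text{total evolution time, and}$$
$$O\big(\log(1/\epsilon)\log(m\log(1/\epsilon)/\delta)\big)\quad\text{experiments.}$$
*Each experiment starts in a product state over sites and runs a time-independent generator. It ends by undoing the $U_i$, applying a diagonal gate to the ancillas, and measuring them individually. This gate is chosen adaptively and can be computed and implemented with $m\,\mathrm{poly}(1/\epsilon)$ operations.*

The final gate is the only control operation that couples different sites. It can be avoided at the price of an arbitrarily small power of $1/\epsilon$ in the strength.

**Corollary 2.3.** *For every fixed integer $n\ge1$, the same bounds hold with $\gamma=O(\epsilon^{-1/n})$ and a final gate that is a product of single-qubit phases. The constants then also depend on $n$.*

**Learning without buffer modes.** Theorem 2.2 uses a more elaborate reservoir than [1]. The next result keeps the dissipation of [1], whose jump operators are $b(b-\alpha)$ and $b^r(b-\alpha)$ on probed modes, and $b$ and $b^{r+1}$ on the others. We take $r$ as above.

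**Theorem 2.4.** *With this dissipation, strength $\gamma=O(\epsilon^{-1}\log^d(1/\epsilon))$ suffices to learn every low-intersection bosonic Hamiltonian with the evolution time and number of experiments of Theorem 2.2. No gate between ancillas is needed.*

## 3 Adiabatic evolutions

All master equations below have unique solutions with finite photon-number moments (Appendix C).

We first compare two Hamiltonians that differ locally. Let one qubit control the Hamiltonian
$$|0\rangle\langle0|\otimes H_\theta+|1\rangle\langle1|\otimes H_{\theta'},$$
and add the generator $\gamma\sum_i\mathcal R_i$. Start with the qubit in $|+\rangle$ and all modes in the vacuum. If $\varrho_t$ is the state at time $t$, the coherence of the qubit is $f_t(\theta',\theta)=2\operatorname{tr}\langle1|\varrho_t|0\rangle$.

**Theorem 3.1.** *Fix $\Theta\ge1$, on which $C$ and $\gamma_0$ may depend. For $\gamma\ge\gamma_0$ and $\ell\ge1$ there is a holomorphic function $\mathcal E$ on the complex polydisc $\|\theta\|_\infty<c\gamma$ with the following properties whenever $\|\theta\|_\infty,\|\theta'\|_\infty,\|\theta-\theta'\|_1\le\Theta$.*

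*(a) $|\mathcal E(\theta')-\mathcal E(\theta)|\le C/\gamma$.*

*(b) If $\theta,\theta'$ are Hermitian and $0\le t\le2^{\ell/4}$, then*
$$\Big|f_t(\theta',\theta)-e^{-it\operatorname{Re}(\mathcal E(\theta')-\mathcal E(\theta))}\Big|\le C\big(\gamma^{-1}+2^{-\ell/4}\big).$$

The error contains neither $m$ nor $t$. The proof is in Appendix A. There we construct quasi-local operators that annihilate the interacting vacuum and show that their amplitudes in the evolving state have small time integrals. These integrals bound the total loss of coherence.

For the dissipation of [1] we prove a local estimate. Call a family of supports $Z_a$ *separated* if no support $Z_b$ meets two of its members. Probe each member with amplitudes $A/(2d+2)\le|\alpha_i|\le A$. Prepare it, together with its own ancilla, in $(|0\rangle|0\rangle+|1\rangle|\alpha\rangle)/\sqrt2$, and put all remaining modes in the vacuum. Write $H_Z$ for the sum of the terms of $H_\theta$ supported in $Z$.

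**Proposition 3.2.** *Let $\gamma$ and $A$ exceed suitable constants. Let $Z$ belong to the separated family, and put $p=\langle\alpha|H_Z|\alpha\rangle$. At time $t$, the reduced state of $Z$ and its ancilla has fidelity at least*
$$1-Ct\big(A^{2d}/\gamma+A^de^{-cA^2}\big)$$
*with $(|0\rangle|0\rangle+e^{-ipt}|1\rangle|\alpha\rangle)/\sqrt2$.*

The proof is in Appendix B.

## 4 Learning a multi-mode Hamiltonian

### 4.1 Experimental setup

Greedily color the supports with $\mathfrak d^2+1$ colors so that each color class is separated. Let $\mathcal B\subset\mathbb C^{\mathfrak k}$ be the grid whose real and imaginary coordinates lie in $\{1,\dots,d+1\}/(2d+2)$.

A *setting* consists of a color, a point $\beta\in\mathcal B$, and an index in $[\mathfrak k]$ that selects one probe mode in every support of that color. For smaller supports, we ignore surplus coordinates and reduce the index cyclically. There are $O(1)$ settings.

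In each support of the chosen color, the $U_i$ displace the modes by the coordinates of $\beta$. The displacement of the probe is conditioned on its ancilla. All other $U_i$ are the identity. An ancilla string $z$ thus determines a displacement vector $\alpha(z)$.

We prepare the ancillas in $|+\rangle$ and all modes in the vacuum, apply the $U_i$, run (1) for time $t$, and undo the $U_i$.

### 4.2 The effective Hamiltonian

Normal ordering gives
$$D(\alpha)^\dagger H_\theta D(\alpha)=P_\theta(\alpha)+H_{\theta^\alpha},\qquad P_\theta(\alpha)=\langle\alpha|H_\theta|\alpha\rangle,$$
where $\theta^\alpha$ is complex-linear in $\theta$. The effective Hamiltonian of the ancillas is diagonal, with entries
$$\mathsf E_\theta(z)=P_\theta(\alpha(z))+\operatorname{Re}\mathcal E(\theta^{\alpha(z)}).$$

Let $z^0,z^1$ agree except that the ancilla of $Z_a$ has the values $0$ and $1$. By separation,
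$$p_a(\theta):=P_\theta(\alpha(z^1))-P_\theta(\alpha(z^0))$$
does not depend on the other ancillas. It is the sum, evaluated at $\beta$, of the terms that lie in $Z_a$ and involve the probe.

For $\|\theta\|_\infty\le2$, the pair $\theta^{\alpha(z^0)},\theta^{\alpha(z^1)}$ satisfies the hypotheses of Theorem 3.1 with a constant $\Theta$. Hence
$$\varphi_z(\theta)=\mathcal E(\theta^{\alpha(z^1)})-\mathcal E(\theta^{\alpha(z^0)})$$
is holomorphic and bounded by $C/\gamma$ there. Cauchy's estimate along complex lines gives
$$|\varphi_z(\hat\theta)-\varphi_z(\theta)|\le C\gamma^{-1}\|\hat\theta-\theta\|_\infty\qquad(\|\theta\|_\infty,\|\hat\theta\|_\infty\le1). \tag{2}$$

### 4.3 Frequency estimation

Suppose we hold a Hermitian $\hat\theta$ with $\|\hat\theta\|_\infty\le1$ and $\|\hat\theta-\theta\|_\infty\le\eta$. After the evolution, apply $\sum_ze^{it\mathsf E_{\hat\theta}(z)}|z\rangle\langle z|$ and measure every ancilla in the $Y$ basis. Tracing out the other ancillas gives a uniform average over their values:
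$$\langle Y_a\rangle=\operatorname{Im}\,\mathbb E_z\Big[e^{it(p_a(\hat\theta-\theta)+\operatorname{Re}\varphi_z(\hat\theta))}f_t(\theta^{\alpha(z^1)},\theta^{\alpha(z^0)})\Big].$$
For $t\le\min(1/\eta,2^{\ell/4})$, Theorem 3.1(b) and (2) therefore yield
$$\big|\langle Y_a\rangle-\sin\big(tp_a(\hat\theta-\theta)\big)\big|\le C(\gamma^{-1}+2^{-\ell/4}). \tag{3}$$

### 4.4 Recovering the coefficients

Choose $C_1\ge1$ with $|p_a(x)|\le C_1\|x\|_\infty$. A polynomial of degree at most $d$ in $\beta,\bar\beta$ is determined by its values on $\mathcal B$, and every monomial involves the probe in some setting. Local interpolation therefore reconstructs a Hermitian $x$ from the numbers $p_a(x)$ for all supports and settings. It amplifies the maximum error by at most a constant $C_2\ge1$.

*Proof of Theorem 2.2.* Put $u=1/(8C_1C_2)$. Choose a constant $\gamma$ and a depth $4\log_2(1/\epsilon)\le\ell\le4\log_2(1/\epsilon)+O(1)$ so that the error in (3) is at most $u/2$. Then $R=O(\log^4(1/\epsilon))$.

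In the final gate, replace $\mathcal E$ by the polynomial of Lemma A.7(ii), of degree $n=\log_2(1/\epsilon)+O(1)$. For $t\le1/\epsilon$ this adds at most $u/2$ to the error. The gate becomes a product of $me^{O(n)}$ diagonal gates on $O(n)$ ancillas each, which gives the stated cost.

Start with $\hat\theta=0$ and run rounds $s=0,\dots,s_*-1$, where $s_*=\lceil\log_2(1/\epsilon)\rceil$. In round $s$, assume that $\|\hat\theta-\theta\|_\infty\le\eta=2^{-s}$, and use $t=1/(C_1\eta)\le1/\epsilon$. Repeat every setting $O(\log(m(s_*-s)/\delta))$ times. Since $M=O(m)$, Hoeffding's inequality and a union bound make all sample means $u$-accurate, except with probability $\delta/(2(s_*-s)^2)$.

The argument of the sine in (3) lies in $[-1,1]$. Clip each sample mean to $[-\sin1,\sin1]$, where $\arcsin$ is 2-Lipschitz. This determines $p_a(\hat\theta-\theta)$ to within $4u/t$, and hence $\hat\theta-\theta$ to within $4uC_1C_2\eta=\eta/2$. Subtract this estimate from $\hat\theta$ and project each coefficient onto the unit disc. The result is Hermitian and has error at most $\eta/2$, as the next round requires.

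The failure probabilities sum to less than $\delta$. The total evolution time is
$$O\Big(\sum_{s<s_*}2^s\log\frac{m(s_*-s)}\delta\Big)=O(\epsilon^{-1}\log(m/\delta)),$$
and the number of experiments is $O(s_*\log(ms_*/\delta))$. ∎

### 4.5 Extensions to product measurements and unfiltered dissipation

*Proof of Corollary 2.3.* Use the Taylor polynomial of Lemma A.7(i) in the final gate. If $\gamma$ is a large constant times $\epsilon^{-1/n}$, this adds at most $u/2$ to (3). Color the supports so that those of equal color have distance greater than $n+3$ in the overlap graph. This takes a number of colors depending only on $n$ and $\mathfrak d$. A connected product of at most $n$ displaced coefficients now depends on at most one ancilla, so the gate factorizes. ∎

*Proof of Theorem 2.4.* Use the experiment of Proposition 3.2 for each color and each $\alpha=A\beta$ with $\beta\in\mathcal B$. Take $A=C\sqrt{\log(1/\epsilon)}$ and $\gamma=CA^{2d}/\epsilon$. For large $C$, the infidelity is below any prescribed constant for all $t\le C_2/\epsilon$.

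Given $\hat p$ with $|\hat p-p|\le\eta$, evolve for $t=1/\eta$, undo the controlled displacement, and apply the phase $e^{i\hat pt}$ to the ancilla state $|1\rangle$. Then $\langle Y\rangle$ is within $1/8$ of $\sin(t(\hat p-p))$. The step above therefore halves $\eta$, in parallel for all supports of the color.

Since $|p|\le CA^d$, we reach precision $\epsilon/C_2$ in $O(\log(1/\epsilon))$ rounds, with the same bounds on time and repetitions. Interpolation gives each $A^{\deg O_\mu}\theta_\mu$, and hence each $\theta_\mu$, to precision $\epsilon$. ∎

## 5 Outlook

Static on-site dissipation of constant strength suffices for Heisenberg-limited learning of low-intersection bosonic Hamiltonians. Our filter addresses binary digits of the photon number, because this makes it exactly solvable. We do not claim an experimental implementation, and it would be useful to prove Theorem 3.1 for polynomial couplings.

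Two further questions remain. We have not shown that the factor $1/\epsilon$ in Theorem 2.4 is necessary for the dissipation of [1]. We also do not know whether constant strength is compatible with a final gate that factorizes over the ancillas.

## A Adiabatic approximation for filtered dissipation

### A.1 The one-particle propagator

Let $\Delta$ be the adjacency matrix of the path $\{0,\dots,R\}$, let $\hat\kappa=\operatorname{diag}(\kappa_j)$, and put $K(t)=e^{-t(i\Delta+\hat\kappa)}$. This is a contraction.

**Lemma A.1.** *For a suitable absolute constant $c_0$ and all $\ell$,*
$$\int_0^\infty|K_{jl}(t)|\,dt\le C(j+1)(l+1).$$

*Proof.* On the undamped half-line, diagonalization by sine waves gives the kernel
$$K^\infty_{jl}(t)=\frac2\pi\int_{-1}^1e^{-2itx}\sum_{s=0}^{\min(j,l)}\sin\big((j+l+1-2s)\arccos x\big)\,dx .$$
The sum vanishes at $\pm1$. Its derivative is bounded by $2(j+1)(l+1)(1-x^2)^{-1/2}$, which lies in $L^{3/2}$. By Hausdorff–Young, $\|tK^\infty_{jl}\|_{L^3}\le C(j+1)(l+1)$. Hölder's inequality on $[1,\infty)$ and the bound $|K_{jl}^\infty|\le1$ on $[0,1]$ prove the claim for $K^\infty$.

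Next consider $K^0(t)=e^{-\kappa t}e^{-it\Delta}$, with $\kappa\le1/4$. If $\max(j,l)>R/2$, its integral is at most $1/\kappa\le R\le2(j+1)(l+1)$. Otherwise $(\Delta^n)_{jl}$ agrees with its half-line value for $n\le R$. For $t\le R/12$, the two undamped kernels then differ by at most $2\sum_{n>R}(2t)^n/n!\le2^{1-R}$. Later times contribute at most $\kappa^{-1}e^{-\kappa R/12}\le1$ to the integral. Thus the claim holds for $K^0$ with an absolute constant $C_0\ge2$.

Finally, $K=K^0+K^0*(\kappa-\hat\kappa)K$, and $\kappa-\hat\kappa$ is supported on positions below $\ell$. The quantity $I=\max_{j,l}\int_0^T|K_{jl}|/((j+1)(l+1))$ therefore satisfies $I\le C_0+C_0\kappa\ell^3I$. Choosing $c_0=1/(2C_0)$ gives $I\le2C_0$ for every $T$. ∎

### A.2 The interacting vacuum

Regard each digit $q=(i,j,k)$ as a qubit. Fock states become vectors $|X\rangle$ indexed by finite sets of digits, and the vacuum is $|\emptyset\rangle$. Put
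$$w_q=2^{rk},\quad v_q=2^{kd/2},\quad w(X)=\sum_{q\in X}w_q,\quad N_w=\sum_qw_qn_q,\quad N_v=\sum_qv_qn_q .$$
Our choice of $r$ gives $\sum_k2^{kd/2}/w_k<4$.

The jump operators are $L_q=(2g\gamma\kappa_jw_q)^{1/2}c_q$. Let $\tilde w_q=w_q(1-ig\kappa_j)$, and write $\sum_ih_i=N_w+gT$. Then
$$\mathbf H:=H_\theta+\gamma\sum_ih_i-\frac i2\sum_qL_q^\dagger L_q=H_\theta+\gamma\tilde h,\qquad \tilde h=N_{\tilde w}+gT .$$
All these operators are relatively bounded by $N_w$, and operator identities below hold on $\operatorname{dom}N_w$.

A *box* $\Lambda=(Z,J)$ consists of all digits at sites in $Z$ and positions at most $J$. Its weight is $\omega(\Lambda)=2^{|Z|+J}$. Let $\omega(X)$ be the weight of the smallest box containing $X$. These weights are submultiplicative under unions.

We consider operators $S=\sum_{X\ne\emptyset}s_X\sigma_X^\dagger$, where the $\sigma_X^\dagger=\prod_{q\in X}\sigma_q^\dagger$ commute with each other. We also consider families $\Phi=(\Phi_\Lambda)$ in which $\Phi_\Lambda$ acts on $\Lambda$. Using the Fock basis, define
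$$|B|=\max_{p=1,2}\|B(1+N_v)^{-1}\|_{\ell^p\to\ell^p},$$
$$\|S\|_{\rm tot}=\sum_X\omega(X)w(X)|s_X|,\qquad\|\Phi\|_{\rm tot}=\sum_\Lambda\omega(\Lambda)|\Phi_\Lambda|.$$
The norm $\|\cdot\|_{\rm loc}$ restricts the sum to sets meeting site $i$ and then maximizes over $i$. If $\|S\|_{\rm loc}<\infty$, then $S$ and $[N_w,S]$ are bounded. Thus $e^{\pm S}$ act boundedly on $\operatorname{dom}N_w$.

Write $gT+H_\theta/\gamma=\sum_eB_e$ as a sum of two-digit hopping terms and monomials. We identify $e$ with its set of digits, which for a monomial means all digits of its modes. Expand
$$e^{-S}B_ee^S=\sum_{n\ge0}\frac1{n!}\sum_{X_1,\dots,X_n}s_{X_1}\cdots s_{X_n}[\cdots[B_e,\sigma_{X_1}^\dagger],\dots,\sigma_{X_n}^\dagger]. \tag{4}$$
Omit $n=0$ for hopping terms, and assign every other term to the smallest box containing $e,X_1,\dots,X_n$. This defines a family $\Phi(\theta,S)$ whose sum is $e^{-S}(gT+H_\theta/\gamma)e^S-gT$.

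**Lemma A.2.** *Let $\|S\|_{\rm loc},\|S'\|_{\rm loc}\le1$. With $C$ independent of $g$, and in either of the two norms,*
$$\|\Phi(\theta,S)-\Phi(\theta,S')\|\le C(|g|+\|\theta\|_\infty/\gamma)\|S-S'\|.$$
*Moreover, $\Phi(\theta,S)-\Phi(\theta',S)$ has local norm at most $C\|\theta-\theta'\|_\infty/\gamma$ and total norm at most $C\|\theta-\theta'\|_1/\gamma$.*

*Proof.* The nested commutator in (4) is symmetric in the $X_l$, so it vanishes unless all of them meet $e$.

Let $N_{v,e}$ be the part of $N_v$ on $e$. A monomial is a weighted shift with weights at most $C(1+N_{v,e})$. Conjugating $\sigma_X^\dagger$ by $1+N_{v,e}$ gives norm at most $2w(X\cap e)$ when $X$ meets $e$. A hopping term has norm $|g|w_k\le|g|w(X_1\cap e)$. In both cases the nested commutator, multiplied by the weight of its box, has $|\cdot|$-norm at most
$$C\lambda_e4^n\prod_{l=1}^n\omega(X_l)w(X_l\cap e),$$
where $\lambda_e$ is $|\theta_\mu|/\gamma$ or $|g|$.

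Put $y_e(S)=\sum_X\omega(X)w(X\cap e)|s_X|$, and let $y_e^i(S)$ be the same sum over sets meeting site $i$. Every digit lies in $O(1)$ supports $e$, so
$$y_e(S)\le\mathfrak k\|S\|_{\rm loc},\qquad\sum_ey_e(S)\le C\|S\|_{\rm tot},\qquad\sum_ey_e^i(S)\le C\|S\|_{\rm loc}. \tag{5}$$

Telescope the difference of products in (4) into $n$ products, each with one factor from $S-S'$. For the total norm, apply the second bound of (5) to that factor and the first bound to the others.

For the local norm, a contributing box can meet site $i$ in two ways. If some $X_l$ meets it, apply the third bound to that factor and the first to the others, with $n$ choices of $l$. Otherwise $e$ is one of $O(1)$ monomials at $i$, and the first bound suffices. The series $\sum_nn^2(4\mathfrak k)^n/n!$ converges, which proves the first claim.

The difference in $\theta$ involves only monomials, with $\lambda_e=|\theta_\mu-\theta'_\mu|/\gamma$. Its local norm is estimated in the same way. For its total norm, apply the first bound of (5) to all factors and sum the $\lambda_e$. ∎

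**Lemma A.3.** *There are constants $g,c>0$ such that, for $\|\theta\|_\infty<c\gamma$, one has holomorphic $S,F,\mathcal E$ with*
$$e^{-S}\mathbf He^S=\gamma\tilde h+F+\mathcal E,\qquad F=\sum_\Lambda F_\Lambda,\qquad F_\Lambda|\emptyset\rangle=0. \tag{6}$$
*They satisfy $\|S\|_{\rm loc}\le1/8$. With primes referring to $\theta'$,*
$$\gamma\|S\|_{\rm loc}+\|F\|_{\rm loc}\le C\|\theta\|_\infty,\qquad\gamma\|S-S'\|_{\rm tot}+\|F-F'\|_{\rm tot}\le C\|\theta-\theta'\|_1, \tag{7}$$
$$|\mathcal E-\mathcal E'|\le C\gamma^{-1}\max(\|\theta\|_\infty,\|\theta'\|_\infty)\,\|\theta-\theta'\|_1. \tag{8}$$
*This remains true, holomorphically in $\zeta$, if $T$ is replaced by $\zeta T$ with $|\zeta|\le2$.*

*Proof.* Consider the fixed-point equation
$$s_X=-\tilde w(X)^{-1}\sum_\Lambda\langle X|\Phi_\Lambda(\theta,S)|\emptyset\rangle,\qquad X\ne\emptyset. \tag{9}$$
We have $|\tilde w(X)|\ge w(X)$ and $\sum_X|\langle X|\Phi_\Lambda|\emptyset\rangle|\le|\Phi_\Lambda|$. Hence the linear map from $\Phi$ to the right side increases neither norm. Also $\Phi(0,0)=0$.

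For small $g$ and $c$, Lemma A.2 shows that (9) maps the ball $\|S\|_{\rm loc}\le1/8$ to itself and contracts both norms by $1/2$. Its iterates from $S=0$ converge uniformly, so the fixed point is holomorphic. The contraction estimates give (7) for $S$, and for $\gamma\Phi$ in place of $F$.

Set
$$F_\Lambda=\gamma\Big(\Phi_\Lambda-\sum_X\langle X|\Phi_\Lambda|\emptyset\rangle\sigma_X^\dagger\Big),$$
with $X=\emptyset$ included. Then $F_\Lambda|\emptyset\rangle=0$ and $|F_\Lambda|\le2\gamma|\Phi_\Lambda|$, and likewise for differences. This proves (7).

Since $e^{-S}N_{\tilde w}e^S=N_{\tilde w}+\sum_X\tilde w(X)s_X\sigma_X^\dagger$, equation (9) gives (6), with
$$\mathcal E=\sum_\mu\theta_\mu\langle\emptyset|O_\mu e^S|\emptyset\rangle .$$
Each matrix element vanishes at $S=0$. It is a $C$-Lipschitz function, in $\ell^1$, of the coefficients $s_X$ with $X$ inside the support of $O_\mu$. Summing over $\mu$ and using (7) proves (8). ∎

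This proves Theorem 3.1(a). Through Section A.5, we assume the hypotheses of part (b).

### A.3 Amplitudes under a Lindblad evolution

Let $\rho_t$ evolve from the vacuum under $-i[H_\theta,\cdot]+\gamma\sum_i\mathcal R_i$. Define the seminorm $\|A\|_t=(\operatorname{tr}A^\dagger A\rho_t)^{1/2}$. It satisfies $\|BA\|_t\le\|B\|\|A\|_t$.

**Lemma A.4.** *Let $A_s$ be a continuously differentiable family of bounded operators that also act boundedly on $\operatorname{dom}N_w$. Choose a sign for each $q$, and put $C_q=A_sL_q\mp L_qA_s$. Then*
$$\|A_t\|_t\le\|A_0\|_0+\int_0^t\Big(\|\dot A_s+i[\mathbf H,A_s]\|_s+\sum_q\|L_q\|\|C_q\|\Big)ds+\Big(\int_0^t\sum_q\|C_q\|^2ds\Big)^{1/2}.$$
*The same holds for the evolution $\varrho_t$ that includes the control qubit.*

*Proof.* An eigenvector $\psi$ of $\rho_s$ contributes
$$2\operatorname{Re}\langle A\psi,(\dot A-iA\mathbf H)\psi\rangle+\sum_q\|AL_q\psi\|^2$$
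to the derivative of $\|A_s\|_s^2$. Subtract the identity $0=2\operatorname{Re}\langle A\psi,-i\mathbf HA\psi\rangle+\sum_q\|L_qA\psi\|^2$, and use
$$\|AL_q\psi\|^2-\|L_qA\psi\|^2\le2\|A\psi\|\|L_q\|\|C_q\|+\|C_q\|^2.$$
Average over $\psi$ and apply Cauchy–Schwarz. For $y=\|A_s\|_s^2$ we obtain $y'\le2a\sqrt y+b$, where $a,b$ are the two integrands in the statement. This implies $\sqrt{y(t)}\le(y(0)+\int_0^tb)^{1/2}+\int_0^ta$. ∎

The filter enters through the following bound. The operator $c_q$ can fail to commute with $\sigma_X^\dagger$ only if $X$ contains a digit with the same $(i,k)$ and position at least $j$. Since $\sum_{j\le J}\kappa_j\le2^{J+1-\ell}$, every $\tilde S=\sum_X\tilde s_X\sigma_X^\dagger$ satisfies
$$\sum_q\|L_q\|\,\|[L_q,\tilde S]\|\le C\gamma2^{-\ell}\|\tilde S\|_{\rm tot}. \tag{10}$$

### A.4 Relaxation to the interacting vacuum

Write $B^S=e^SBe^{-S}$. Terms of $S$ disjoint from the support of $B$ cancel in this expression. If $B$ acts on the sites $Z$, it follows that
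$$\|B^S\|\le e^{|Z|/4}\|B\|. \tag{11}$$

The operators $c_q^S$ annihilate $e^S|\emptyset\rangle$. With $t_*=2^{\ell/4}$, put
$$u_q(t)=\|c_q^S\|_t,\qquad U=\sup_{q=(i,j,k)}\frac{w_q}{j+1}\int_0^{t_*}u_q(t)\,dt .$$
The number $U$ is finite, because $w_qu_q(t)\le\|e^S\|\,\|(1+N_w)e^{-S}\|_t$.

**Lemma A.5.** *Let $B$ act on $\Lambda=(Z,J)$ with $B|\emptyset\rangle=0$, and let $V$ be a unitary on the sites $Z$. Then*
$$\int_0^{t_*}\|(VB)^S\|_t\,dt\le8e^{|Z|/4}|Z|(J+1)^2|B|\,U.$$

*Proof.* The operator $B$ vanishes on the kernel of $N_{v,\Lambda}=\sum_{q\in\Lambda}v_qc_q^\dagger c_q$, whose nonzero eigenvalues are at least one. So $B=B_1N_{v,\Lambda}$, where $B_1$ acts on $\Lambda$ and $\|B_1\|\le2|B|$. Consequently
$$(VB)^S=\sum_{q\in\Lambda}v_q(VB_1c_q^\dagger)^Sc_q^S .$$
Apply (11), integrate, and use $\sum_k2^{kd/2}/w_k<4$. ∎

**Lemma A.6.** *For $\gamma\ge\gamma_0$, we have $U\le C/\gamma$.*

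*Proof.* Fix $i,k$, abbreviate $c_l=c_{ilk}$, and put $\tau=g\gamma w_k$. By the Jordan–Wigner transformation, the $c_l$ obey the canonical anticommutation relations, and
$$[c_j,\tilde h]=w_k\sum_l\mathsf M_{jl}c_l,\qquad \mathsf M=1+g(\Delta-i\hat\kappa).$$
For fixed $j,t$, apply Lemma A.4 to
$$A_s=\sum_lx_l(s)c_l^S,\qquad x_l(s)=\big(e^{-i\gamma w_k(t-s)\mathsf M}\big)_{jl}.$$
Then $A_t=c_j^S$ and $|x_l(s)|=|K_{jl}(\tau(t-s))|$. By (6),
$$\dot A_s+i[\mathbf H,A_s]=i\sum_lx_l(s)[F,c_l]^S.$$

*Jump terms.* The operator $\sum_lx_lc_l$ has norm $\|x\|_2\le1$. It anticommutes with the $L_q$ that have the same $(i,k)$ and commutes with all others. Choose the signs accordingly.

Only the part $S_{ik}$ of $S$ meeting digits with this $(i,k)$ enters $A_s$. Hence $\|C_q\|\le C\|x\|_2\|[L_q,S_{ik}]\|$. By (7), $\|S_{ik}\|_{\rm tot}\le C/\gamma$ and $\|S_{ik}\|\le C/\tau$. The latter gives $\|C_q\|\le C\|x\|_2\|L_q\|/\tau$. Together with (10), this yields
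$$\sum_q\|L_q\|\|C_q\|\le C2^{-\ell}\|x\|_2,\qquad\sum_q\|C_q\|^2\le C2^{-\ell}\|x\|_2/\tau .$$
Lemma A.1 gives $\int_0^t\|x\|_2\,ds\le C(j+1)R^2/\tau$. Therefore
$$u_{ijk}(t)\le\sum_l|K_{jl}(\tau t)|u_{ilk}(0)+\sum_l\int_0^t|K_{jl}(\tau(t-s))|\,\|[F,c_l]^S\|_s\,ds+\frac{C(j+1)R^22^{-\ell/2}}\tau. \tag{12}$$

*Initial term.* The coefficients of $S$ on sets meeting the support of $c_l$ have absolute sum at most $2^{-l}\|S\|_{\rm loc}$. Since $c_l|\emptyset\rangle=0$, we get $u_{ilk}(0)\le C2^{-l}$.

*Interaction term.* For $\Lambda=(Z,J)$, the commutator $[F_\Lambda,c_l]$ vanishes unless $i\in Z$ and $l\le J$. In that case it equals $VB$, where $V$ is the part of the parity string outside $\Lambda$, and $B$ acts on $\Lambda$ and annihilates the vacuum. As $c_l$ lowers $N_v$, we have $|B|\le2|F_\Lambda|$. Lemma A.5 and (7) give
$$\sum_l(l+1)\int_0^{t_*}\|[F,c_l]^S\|_s\,ds\le CU\sum_{\Lambda:\,i\in Z}e^{|Z|/4}|Z|(J+1)^4|F_\Lambda|\le CU\|F\|_{\rm loc}\le CU.$$

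Now integrate (12) over $[0,t_*]$ and use Lemma A.1. We obtain
$$U\le\frac C\gamma\big(1+U+R^22^{-\ell/4}\big).$$
The last term is bounded, because $R=O(\ell^4)$. For large $\gamma_0$, the term containing $U$ can be absorbed on the left. ∎

### A.5 Proof of Theorem 3.1(b)

Put $\nu=\mathcal E'-\mathcal E$. Exchanging $\theta$ and $\theta'$ conjugates $f_t$, so we may assume $\operatorname{Im}\nu\le0$. Then $\lambda_t=e^{-i\nu t}$ has modulus at most one.

Let $W=e^{S'-S}$. By (6) and (7),
$$\|W-1\|\le C/\gamma,\qquad\mathbf H'W-W\mathbf H=\nu W+W(F'-F)^S .$$
Apply Lemma A.4 to $\varrho_t$, with commutators for all $q$, and with
$$A_t=\sqrt2\,\big(|1\rangle\langle1|\otimes1-\lambda_t|1\rangle\langle0|\otimes W\big).$$
The three contributions are bounded as follows.

- The initial term is $\|(1-W)|\emptyset\rangle\|\le C/\gamma$.
- Since $\langle0|\varrho_s|0\rangle=\rho_s/2$, the drift term is at most $\|W\|\int_0^{t_*}\|(F'-F)^S\|_s\,ds$. By Lemmas A.5 and A.6, this is at most $C\|F'-F\|_{\rm tot}U\le C/\gamma$.
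- We have $\|C_q\|\le C\|[L_q,S'-S]\|$, so (10) bounds both jump sums by $C2^{-\ell}$. For $t\le t_*$ they contribute at most $C2^{-\ell/4}$.

Replacing $W$ by $1$ in $A_t$ costs another $C/\gamma$. The squared seminorm of the resulting operator is
$$1+|\lambda_t|^2-2\operatorname{Re}(\bar\lambda_tf_t)=|f_t-\lambda_t|^2+1-|f_t|^2 .$$
It is thus at most $C\xi^2$, where $\xi=\gamma^{-1}+2^{-\ell/4}$. Since $|f_t|\le1$, both $|f_t-\lambda_t|$ and $1-|\lambda_t|$ are at most $C\xi$. Hence $|f_t-\lambda_t/|\lambda_t||\le C\xi$, which is the claim. ∎

### A.6 Computing the effective Hamiltonian

Call a product of variables $\theta_\mu$ *connected* if the supports of its monomials have a connected overlap graph.

**Lemma A.7.** *Under the hypotheses of Theorem 3.1(a), $\mathcal E$ can be replaced by either of the following polynomials. Both have degree at most $n$ and contain only connected products.*

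*(i) Its Taylor polynomial, which changes $\mathcal E(\theta')-\mathcal E(\theta)$ by at most $C(C/\gamma)^n$.*

*(ii) A polynomial computable in $me^{O(n)}$ arithmetic operations, which changes this difference by at most $C2^{-n}$.*

*Proof.* Write $\mathcal E(\zeta;\theta)$ for the energy with hopping $\zeta T$. If $\theta$ splits into parts on disjoint sets of sites, the iterates of (9) add, and so do the energies. Thus only connected products occur in the Taylor series.

For (i), the function $x\mapsto\mathcal E(x\theta')-\mathcal E(x\theta)$ is bounded by $C\gamma$ on a disc of radius $c\gamma/\Theta$, by (8). Cauchy's estimate at $x=1$ gives the claim.

For (ii), truncate $\mathcal E(\zeta;\theta)$ at total degree $n$ in $(\zeta,\theta)$, and set $\zeta=1$. The error bound follows from Cauchy's estimate for $\mathcal E(x;x\theta')-\mathcal E(x;x\theta)$ on $|x|\le2$.

There are $me^{O(n)}$ connected products of degree at most $n$, because the overlap graph has bounded degree. By (6), $\mathcal E$ is the eigenvalue of $\mathbf H$ on $e^S|\emptyset\rangle$. Each coefficient is therefore given by the Rayleigh–Schrödinger recursion around $\gamma N_{\tilde w}$, which runs over the at most $2^n$ divisors of the product.

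A monomial adds at most $d$ photons, and a hop moves one digit by one position. So the recursion only visits sets $X$ on at most $\mathfrak kn$ sites with $\sum_{q\in X}(2^k+j)\le(d+1)n$. Their number is at most
$$e^{(d+1)n}\prod_{j,k}\big(1+e^{-2^k-j}\big)^{\mathfrak kn}=e^{O(n)}.\qquad∎$$

## B Local adiabatic approximation without a filter

We first bound local moments. The use of multiphoton loss and spatial weights for this purpose follows [14, 5]. We need the dependence on $A$ explicitly.

**Lemma B.1.** *In the setting of Proposition 3.2, $\operatorname{tr}[(N_i+1)^d\rho_t]\le CA^{2d}$ for all $i$ and $t$.*

*Proof.* Every jump operator is $\phi(b)=b^n-\alpha b^{n-1}$, with $1\le n\le r+1$ and $|\alpha|\le A$. For $G=b^{\dagger p}b^p$, the commutation relations give
$$\mathcal L[\phi(b)]^*(G)=-\sum_{s=1}^p\binom ps\operatorname{Re}\big(b^{\dagger(p-s)}\phi(b)^\dagger\phi^{(s)}(b)b^p\big).$$
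The leading term is $-pn\,b^{\dagger(p+n-1)}b^{p+n-1}$. A term whose degree is lower by $u$ has coefficient at most $C_pA^u$. A monomial of degree $e$ is form-bounded by $C_e(N+1)^{e/2}$.

By Young's inequality, the two dissipators of mode $i$ together contribute at most $-\frac12(N_i+1)^{p+r}+C_pA^{2(p+r)}$. The commutator $i[H_\theta,G_i]$ has degree at most $2p+d-2$. So the full generator $\mathcal G$ satisfies
$$\mathcal G^*(G_i)\le-\frac\gamma2(N_i+1)^{p+r}+C_p\gamma A^{2(p+r)}+C_p\sum_{i'\sim i}(N_{i'}+1)^{p-1+d/2}, \tag{13}$$
where the sum runs over the $O(1)$ modes sharing a support with $i$.

Take $p=d$ and fix $i_0$. Choose probability weights $\pi_i\propto\lambda^{\operatorname{dist}(i,i_0)}$, with a constant $\lambda>0$ small enough that $\pi_{i_0}\ge1/2$. Neighboring weights have bounded ratios. For $\gamma\ge\gamma_0$, (13) and Jensen's inequality show that $y=\sum_i\pi_i\operatorname{tr}G_i\rho_t$ obeys
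$$y'\le-\frac\gamma4y^{1+r/d}+C\gamma A^{2(d+r)}.$$
As $y(0)\le A^{2d}$, we get $y\le CA^{2d}$ at all times. ∎

*Proof of Proposition 3.2.* Let $B$ be the union of the supports meeting $Z$. By separation, no mode in $B\setminus Z$ is probed. Let $P$ project onto $\operatorname{span}\{|0\rangle,|\alpha_i\rangle\}$ on each mode of $Z$ and onto the vacuum on $B\setminus Z$. Put $Q=1-P$, and let $\mathcal K$ be the sum of $L^\dagger L$ over the jumps in $B$.

Then $\mathcal KP=0$ and $\mathcal K\ge Q$. Indeed, $b(b-\alpha)$ is a displaced copy of $L=b^2-\alpha^2/4$, and $LL^\dagger=L^\dagger L+4N+2\ge2$. Thus $L^\dagger L\ge2$ off its kernel. On unprobed modes, $b^\dagger b$ has gap one.

Let $\sigma_t$ solve the master equation with the terms $L\cdot L^\dagger$ deleted for jumps in $B$. By Appendix C, $0\le\sigma_t\le\rho_t$.

Let $H'$ be the sum of the $O(1)$ terms meeting $B$. Split each monomial into factors $O_{\rm in}$ and $O_{\rm out}$ inside and outside $B$, of degrees $d_1$ and $d_2$. The range of $P$ on $B$ is spanned by $2^{|Z|}$ coherent states with pairwise overlaps at most $e^{-cA^2}$. Hence $\|O_{\rm in}P\|\le CA^{d_1}$. Lemma B.1 gives $\|O_{\rm out}\sigma_t^{1/2}\|_2\le CA^{d_2}$. For every projection $Y\le P$ on $B$ and the ancilla, we conclude that
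$$\|H'Y\sigma_t^{1/2}\|_2\le CA^d. \tag{14}$$

Put $q=\operatorname{tr}Q\sigma_t$. Cauchy–Schwarz and (14) give
$$q'=\operatorname{tr}(i[H',Q]\sigma_t)-\gamma\operatorname{tr}(\mathcal K\sigma_t)\le CA^d\sqrt q-\gamma q .$$
Since $q(0)=0$, it follows that $\sqrt q\le CA^d/\gamma$.

Normal ordering and the vacuum on $B\setminus Z$ imply $PH'P=PH_ZP$. Matrix elements of $H_Z$ between distinct coherent states in the spanning family are at most $CA^de^{-cA^2}$. The same bound therefore holds for the norms of $PH_Z|0\rangle$ and $P(H_Z-p)|\alpha\rangle$.

Let $Y_t$ project onto the target state tensored with the vacuum on $B\setminus Z$. Then $\|\dot Y_t+i[PH'P,Y_t]\|\le CA^de^{-cA^2}$ and $\mathcal KY_t=0$. Dissipators outside $B$ do not affect $Y_t$. Hence
$$\Big|\frac d{dt}\operatorname{tr}Y_t\sigma_t\Big|\le CA^de^{-cA^2}+2|\operatorname{tr}(QH'Y_t\sigma_t)|\le CA^de^{-cA^2}+CA^{2d}/\gamma .$$
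The fidelity is at least $\operatorname{tr}Y_t\rho_t\ge\operatorname{tr}Y_t\sigma_t$, and the latter equals one at $t=0$. Integration finishes the proof. ∎

## C Existence of the evolutions

We record a standard truncation argument; see [15] for related generation theorems. Constants in this appendix may depend on all parameters. Let $\mathcal N$ be one plus the total photon number, including buffers, and let $\Pi_n$ project onto $\mathcal N\le n$. Each generator $\mathcal G$ used above, with (1) written in the frame of the $U_i$, has three properties:

1. $\|\mathcal G(X)\|_1\le C\|\mathcal N^aX\mathcal N^a\|_1$ for some $a$.
2. Every jump operator preserves the range of $\Pi_n$.
3. For every integer $p\ge1$, there is a Fock-diagonal $G_p$, comparable to $\mathcal N^p$, with $\mathcal G^*(G_p)\le C_pG_p$.

The first two follow from the definitions. For the dissipation of [1], the third follows by summing (13), with $G_p=1+\sum_ib_i^{\dagger p}b_i^p$.

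For the filter, take $G_p=\mathcal N^p$. The $h_i$ conserve $\mathcal N$, and the unknown Hamiltonian contributes at most $C\mathcal N^{p-1+d/2}$. Since every $\kappa_j$ is positive, the losses contribute at most $-c\mathcal N^{p-1}N_w\le-c'\mathcal N^{p-1}(\mathcal N-1)^r$. They dominate because $r>d/2$. Deleting terms $L\cdot L^\dagger$ preserves all three properties.

Let $\rho^{(n)}_t$ evolve from $\Pi_n\rho_0\Pi_n$ under the finite-dimensional generator $\Pi_n\mathcal G(\cdot)\Pi_n$. By property 2, this evolution is completely positive and contractive. It preserves the trace if no terms were deleted. By properties 2 and 3, all its moments are bounded on compact time intervals, uniformly in $n$.

For $n'>n$, the operator $\Pi_n\rho_t^{(n')}\Pi_n$ solves the $n$th equation up to the error
$$\Pi_n\mathcal G\big(\rho_t^{(n')}-\Pi_n\rho_t^{(n')}\Pi_n\big)\Pi_n .$$
By property 1 and the moment bounds, this error tends to zero as $n\to\infty$, uniformly in $n'$. Duhamel's formula shows that $\rho_t^{(n)}$ converges in trace norm. The moment bounds upgrade this to convergence with every polynomial weight, so the limit is a continuously differentiable solution.

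The same estimate applies to any positive solution with locally bounded moments, which proves uniqueness in that class. Finally, deleting jump terms deletes positive terms of the finite-dimensional Dyson series. Passing to the limit gives the inequality $0\le\sigma_t\le\rho_t$ used in Appendix B.
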